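\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short convergence proof for Krylov approximations\\
of functions of Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tensor product Krylov approximation of $f(\cA)b$, where
$\cA=M\otimes I+I\otimes M$ with $M$ symmetric positive definite, and
$b=b_1\otimes b_1$. For Laplace--Stieltjes functions with density
$\tau^{-\gamma}$, Benzi and Simoncini gave an explicit error bound after
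$m>\gamma$ steps and the rate $\exp(-2m/\sqrt{\hk})$, where $\hk$ is the
condition number of $M+\lmin I$. We base the whole analysis on one elementary
inequality with a free parameter. It yields the rate at once, and does so for
every Laplace--Stieltjes function. For $\gamma\ge 1/2$ it also yields the
explicit bound, with a smaller constant and one term fewer. For
$0<\gamma<1/2$ we show that the explicit bound in their 2015 preprint is false,
and we prove a corrected one.
\end{abstract}

\section{Introduction}
We are concerned with the approximation of
\begin{equation}\label{eq:problem}
f(\cA)b,\qquad \cA=M\otimes I+I\otimes M,\qquad b=b_1\otimes b_1,
\end{equation}
where $M\in\mathbb{R}^{n\times n}$ is symmetric positive definite with extreme
eigenvalues $\lmin<\lmax$, and $\|b_1\|=1$. These assumptions are in force
throughout, and all norms are Euclidean. Benzi and Simoncini \cite{BS} proposed
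to project \eqref{eq:problem} onto the tensor product of two $m$-dimensional
Krylov subspaces of $M$. Their main theorem \cite[Theorem~6.6]{BS}\footnote{All
references to \cite{BS}, including the corrections, are to the arXiv preprint
of March 2015. We have not compared it with the journal text.}
concerns the Laplace transform $f$ of $\tau^{-\gamma}$, $\gamma>0$. It bounds
the error by a sum of three explicit terms, and it asserts that the error is
\begin{equation}\label{eq:rate}
\mathcal{O}\bigl(\exp(-2m/\sqrt{\hk})\bigr),\qquad
\hk=\frac{\lmax+\lmin}{2\lmin}.
\end{equation}
For ill-conditioned $M$, the number $\hk$ is about half the condition number of
$\cA$.

The argument in \cite{BS} writes the error as an integral over $\tau$ and cuts
this integral into three parts. Two parts are estimated with the bounds of
Hochbruck and Lubich for the exponential \cite{HL}, and the third with the
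analysis of Simoncini and Druskin for the Lyapunov equation \cite{SD}. An
asymptotic study of an incomplete Gamma function follows. Among related works,
Kressner and Tobler \cite{KT} treat the inverse of a Kronecker sum, and Massei
and Robol \cite{MR} treat rational Krylov subspaces. For general $f$, Kressner
\cite{K} reduces the error to a bivariate polynomial approximation problem. The
univariate version of that reduction is posed on the spectral interval of
$\cA$, and so does not involve $\hk$.

We replace all the ingredients of the original argument by
Lemma~\ref{lem:key}, whose proof only multiplies two exponential series. The
lemma has a free parameter $\theta$. The simplification comes from keeping
$\theta$ fixed while integrating over $\tau$: the integral is then a value of
$f$ itself, and \eqref{eq:rate} follows with no splitting and no asymptotic
analysis (Theorem~\ref{th:rate}). Other choices of $\theta$ give the explicit
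bound (Theorem~\ref{th:main}).

The tools behind the lemma are classical. Truncated Chebyshev series were used
to bound the Lanczos error by Druskin and Knizhnerman \cite{DK}, and appear
again in \cite{SD}. Our estimate of the tail is a Chernoff bound, a device that
was combined with Chebyshev expansions by Carne \cite{Carne} and by Sachdeva and
Vishnoi \cite[Section~3]{SV}. The passage from $\cA$ to $M$ in
Lemma~\ref{lem:tensor} is that of \cite{BS}; we include its short proof.

The statement in \cite{BS} needs two corrections. First, the rate
\eqref{eq:rate} does not follow from the explicit bound, because one of the
three terms decays more slowly when $\hk>5$. We prove the rate directly, for all
$\gamma>0$. Second, the explicit bound is false for $0<\gamma<1/2$. In that
range we prove it with an additional factor in one term.

Section~\ref{sec:proj} fixes the notation, and section~\ref{sec:exp} contains
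the basic inequality. The convergence theorems are proved in
section~\ref{sec:cm}, and section~\ref{sec:con} concludes. The counterexample,
on which nothing else depends, is in the appendix.

\section{Projection with Kronecker structure}\label{sec:proj}
Let the columns of $P_m$ form an orthonormal basis of
$K_m(M,b_1)=\operatorname{span}\{b_1,Mb_1,\dots,M^{m-1}b_1\}$, and put
$T_m=P_m^TMP_m$. The eigenvalues of $T_m$ lie in $[\lmin,\lmax]$. The
approximation of \cite{BS} is
\[
x_m^\otimes=(P_m\otimes P_m)f(\cT_m)(P_m\otimes P_m)^Tb,\qquad
\cT_m=T_m\otimes I+I\otimes T_m .
\]
Since $P_mP_m^T$ fixes $M^jb_1$ for $j<m$, induction on $j$ gives the familiar
identity
\begin{equation}\label{eq:exact}
p(M)b_1=P_m\,p(T_m)P_m^Tb_1\qquad\text{for polynomials $p$ of degree less than $m$.}
\end{equation}
By the binomial theorem, it follows that $x_m^\otimes=f(\cA)b$ when $f$ is such
a polynomial.

We shall use the quantities
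\[
\rho=\frac{\lmax-\lmin}{4},\qquad
q=\frac{\sqrt{\hk}-1}{\sqrt{\hk}+1},\qquad
\delta(\theta)=2\lmin-2\rho(\cosh\theta-1).
\]
Let $\theta_*=\ln(1/q)$, so that $\tanh(\theta_*/2)=1/\sqrt{\hk}$. Then
$\cosh\theta_*-1=2/(\hk-1)=\lmin/\rho$, that is, $\delta(\theta_*)=0$. As
$\delta$ decreases on $[0,\infty)$ and $\tanh y<y$ for $y>0$, we have
\begin{equation}\label{eq:theta}
\delta(\theta)>0\quad\text{for } 0\le\theta<\theta_*,
\qquad\text{and}\qquad 2/\sqrt{\hk}<\theta_* .
\end{equation}

\section{The exponential function}\label{sec:exp}
For $\tau\ge0$ let
\[
u=e^{-\tau M}b_1,\qquad u_m=P_me^{-\tau T_m}P_m^Tb_1,\qquad
\varepsilon_m(\tau)=e^{-\lmin\tau}\|u-u_m\| .
\]

\begin{lemma}\label{lem:key}
For all $m\ge1$, $\tau\ge0$ and $\theta\ge0$,
\[
\varepsilon_m(\tau)\le 4\,e^{-m\theta}\,e^{-\tau\delta(\theta)} .
\]
\end{lemma}

\begin{proof}
Let $g(\lambda)=e^{-\tau(\lambda+\lmin)}$ and substitute
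$\lambda=\lmin+\rho(2-z-z^{-1})$. This maps the unit circle onto
$[\lmin,\lmax]$. For every $z\ne0$,
\[
g(\lambda)=e^{-2(\lmin+\rho)\tau}\,e^{\rho\tau z}\,e^{\rho\tau/z}
=\sum_{k\in\mathbb{Z}}c_kz^k,\qquad c_k=c_{-k}\ge0,
\]
as one sees by multiplying the two exponential series. The sum over $|k|<m$ is a
polynomial of degree less than $m$ in $z+z^{-1}$, hence in $\lambda$. Call it
$p(\lambda)$. By \eqref{eq:exact},
\[
\varepsilon_m(\tau)=\|(g-p)(M)b_1-P_m(g-p)(T_m)P_m^Tb_1\|
\le2\max_{[\lmin,\lmax]}|g-p|\le4\sum_{k\ge m}c_k .
\]
Finally, evaluating the series at $z=e^\theta$,
\[
\sum_{k\ge m}c_k\le e^{-m\theta}\sum_{k\in\mathbb{Z}}c_ke^{k\theta}
=e^{-m\theta}e^{-\tau\delta(\theta)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tensor}
For all $m\ge 1$ and $\tau\ge0$,
\[
\|e^{-\tau\cA}b-(P_m\otimes P_m)e^{-\tau\cT_m}(P_m\otimes P_m)^Tb\|
\le2\varepsilon_m(\tau).
\]
\end{lemma}

\begin{proof}
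The vector on the left is
$u\otimes u-u_m\otimes u_m=u\otimes(u-u_m)+(u-u_m)\otimes u_m$, and both $u$ and
$u_m$ have norm at most $e^{-\lmin\tau}$.
\end{proof}

\section{Laplace--Stieltjes functions}\label{sec:cm}
A Laplace--Stieltjes function has the form
$f(x)=\int_0^\infty e^{-\tau x}\dd\alpha(\tau)$, where $\alpha$ is nondecreasing
and the integral converges for all $x>0$.

\subsection{The rate of convergence}

\begin{theorem}\label{th:rate}
Let $f$ be a Laplace--Stieltjes function, $m\ge1$ and $0\le\theta<\theta_*$.
Then
\[
\|f(\cA)b-x_m^\otimes\|\le2\int_0^\infty\varepsilon_m(\tau)\dd\alpha(\tau)
\le8f(\delta(\theta))\,e^{-m\theta}.
\]
In particular, the choice $\theta=2/\sqrt{\hk}$ is allowed and gives
\eqref{eq:rate}.
\end{theorem}

\begin{proof}
Integrate Lemmas~\ref{lem:tensor} and~\ref{lem:key} against $\mathrm{d}\alpha$.
By \eqref{eq:theta}, $f(\delta(\theta))$ is finite.
\end{proof}

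\subsection{Explicit bounds for the density $\tau^{-\gamma}$}
We now take $\mathrm{d}\alpha=\tau^{-\gamma}\dd\tau$ with $\gamma>0$. For
$\gamma<1$ this gives $f(x)=\Gamma(1-\gamma)x^{\gamma-1}$, so that the inverse
square root corresponds to $\gamma=1/2$. The theorem in \cite{BS} also allows
$\gamma\ge1$, for which the Laplace integral diverges at $\tau=0$. To cover all
cases we set
\begin{equation}\label{eq:f}
f(x)=\int_0^\infty\Bigl(e^{-\tau x}-\mathbf{1}_{[0,1]}(\tau)
\sum_{0\le j\le\gamma-1}\frac{(-\tau x)^j}{j!}\Bigr)\tau^{-\gamma}\dd\tau ,
\end{equation}
where the sum is empty if $\gamma<1$. For $m>\gamma$ define
\begin{align*}
J&=\int_0^\infty\varepsilon_m(\tau)\,\tau^{-\gamma}\dd\tau,\\
B_1&=\frac1\rho\Bigl(\frac{e\rho}{m}\Bigr)^m
\int_0^{m/(2\rho)}\tau^{m-\gamma-1}e^{-(2\lmin+\rho)\tau}\dd\tau,\\
B_2&=\Bigl(\frac{2\rho}{m}\Bigr)^{\gamma-1/2}\sqrt{\frac{\pi}{2\lmin}}\,
\exp\Bigl(-2m\sqrt{\frac{2\lmin}{5\rho}}\Bigr),\\
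B_3&=\Bigl(\frac{4\rho}{m^2}\Bigr)^{\gamma}\,
\frac{\sqrt{\hk}+1}{\lmin\sqrt{\hk}}\;q^m .
\end{align*}
In \cite{BS}, $J$ is called $I_1+I_2$, and the integral in $B_1$, which is
finite only for $m>\gamma$, is written as a multiple of an incomplete Gamma
function. The explicit bound stated there is
\begin{equation}\label{eq:BS}
\|f(\cA)b-x_m^\otimes\|\le2J\le20\,(B_1+B_2+B_3).
\end{equation}

\begin{theorem}\label{th:main}
Let $\gamma>0$, $m>\gamma$, and let $f$ be given by \eqref{eq:f}. Then
$\|f(\cA)b-x_m^\otimes\|\le2J$, and the following hold.
\begin{enumerate}
\item[(i)] For fixed $\gamma,\lmin,\lmax$ and $0\le\theta<\theta_*$, we have
$J=\mathcal{O}(e^{-m\theta})$ as $m\to\infty$. In particular,
$J=\mathcal{O}(\exp(-2m/\sqrt{\hk}))$.
\item[(ii)] If $\gamma\ge1/2$, then $2J\le8(B_1+B_2)$. In particular,
\eqref{eq:BS} holds.
\item[(iii)] If $\gamma<1/2$, then
$2J\le8B_1+8(m/2)^{1/2-\gamma}B_2+11B_3$.
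\end{enumerate}
\end{theorem}

\begin{proof}
The polynomial subtracted in \eqref{eq:f} has degree less than $m$, so it does
not contribute to the error. Integrating Lemma~\ref{lem:tensor} therefore bounds
the error by $2J$.

With $t=\rho\tau>0$, Lemma~\ref{lem:key} reads
$\varepsilon_m(\tau)\le4e^{-2\lmin\tau}\exp(-m\theta+2t(\cosh\theta-1))$.
If $t\le m/2$, take $e^\theta=m/t$. Then
$2t(\cosh\theta-1)=m+t^2/m-2t\le m-3t/2$, and $e^{-t/2}\le1/t$, so
\begin{equation}\label{eq:small}
\varepsilon_m(\tau)\le4e^{-2\lmin\tau}\,\frac{e^{-t}}{t}
\Bigl(\frac{et}{m}\Bigr)^m\qquad(t\le m/2).
\end{equation}
If $t\ge m/2$, take $\theta=m/(2t)\le1$. Since
$2(\cosh\theta-1)\le\frac65\theta^2$ on $[0,1]$,
\begin{equation}\label{eq:large}
\varepsilon_m(\tau)\le4e^{-2\lmin\tau}\,e^{-m^2/(5t)}\qquad(t\ge m/2).
\end{equation}

(i) For $m\ge2$, use \eqref{eq:small} when $t\le1$, and Lemma~\ref{lem:key} with
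the given $\theta$ when $t\ge1$:
\[
J\le\frac{4\rho^{\gamma-1}}{m-\gamma}\Bigl(\frac em\Bigr)^m
+\frac{4\rho^\gamma}{\delta(\theta)}\,e^{-m\theta}
=\mathcal{O}(e^{-m\theta}).
\]

(ii) Let $\tau_1=m/(2\rho)$. By \eqref{eq:small}, the interval $[0,\tau_1]$
contributes at most $4B_1$ to $J$. On $[\tau_1,\infty)$ we have
$\tau^{-\gamma}\le\tau_1^{1/2-\gamma}\tau^{-1/2}$. By \eqref{eq:large}, this
interval contributes at most
\[
4\tau_1^{1/2-\gamma}\int_0^\infty\tau^{-1/2}
e^{-2\lmin\tau-m^2/(5\rho\tau)}\dd\tau=4B_2 .
\]
Here, as in \cite{BS}, we used the classical integral
$\int_0^\infty\tau^{-1/2}e^{-a\tau-c/\tau}\dd\tau=\sqrt{\pi/a}\,e^{-2\sqrt{ac}}$
for $a,c>0$ \cite[3.471.15]{GR}.

(iii) Let $\tau_2=m^2/(4\rho)=(m/2)\tau_1$. The interval $[0,\tau_1]$ again
contributes at most $4B_1$. For $\tau_1\le\tau\le\tau_2$ we now have
$\tau^{-\gamma}\le\tau_2^{1/2-\gamma}\tau^{-1/2}$, so the computation in (ii)
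gives at most $4(m/2)^{1/2-\gamma}B_2$. On $[\tau_2,\infty)$,
Lemma~\ref{lem:key} with $\theta=0$ gives at most
$2\tau_2^{-\gamma}e^{-2\lmin\tau_2}/\lmin$. From $\delta(\theta_*)=0$ we get
$2\lmin\ge\rho\theta_*^2$, hence
$2\lmin\tau_2\ge(m\theta_*/2)^2\ge m\theta_*-1$. The last contribution is thus
at most $2eB_3$, and $4e<11$.
\end{proof}

Inequalities \eqref{eq:small} and \eqref{eq:large} are the two bounds of
Hochbruck and Lubich \cite{HL}, with $4$ in place of $10$. Observe also that the
exponential factor in $B_2$ equals $\exp(-2m\sqrt{4/(5(\hk-1))})$. For $\hk>5$
this decays more slowly than $\exp(-2m/\sqrt{\hk})$, which is why (i) cannot be
deduced from \eqref{eq:BS}.

\begin{remark}
The constant in (i) depends on $\hk$. For $0<\gamma<1$, that is, whenever the
Laplace integral converges, this dependence can be removed:
\[
2J\le8f(2\lmin)\,q^m\le8f(2\lmin)\exp(-2m/\sqrt{\hk})\qquad(m\ge1).
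\]
To see this, integrate the coefficients $c_k=c_k(\tau)$ of Lemma~\ref{lem:key}
exactly, as is done for $\gamma=0$ in \cite{SD}. Given $\omega\ge0$, put
$\sigma=2\lmin+\omega$ and let $r\in(0,q]$ solve $\rho(r+r^{-1}-2)=\sigma$. For
$|z|=1$, the expansion of the Poisson kernel gives
\[
\int_0^\infty e^{-\omega\tau}\sum_kc_k(\tau)z^k\dd\tau
=\frac1{\sigma+\rho(2-z-z^{-1})}
=\frac{1-r}{\sigma(1+r)}\sum_kr^{|k|}z^k .
\]
Comparing coefficients and using $\varepsilon_m\le4\sum_{k\ge m}c_k$, we get
$\int_0^\infty e^{-\omega\tau}\varepsilon_m(\tau)\dd\tau\le4q^m/(2\lmin+\omega)$.
Now integrate against $\omega^{\gamma-1}\dd\omega/\Gamma(\gamma)$. This turns
$e^{-\omega\tau}$ into $\tau^{-\gamma}$, and $1/(x+\omega)$ into $f(x)$.
\end{remark}

\section{Conclusions}\label{sec:con}
For symmetric positive definite $M$, the convergence analysis of the tensor
product Krylov approximation rests on the nonnegativity of the coefficients of
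$e^{t(z+1/z)}$. The shifted condition number has a simple meaning in this
analysis. The error decays like $e^{-m\theta}$ as long as $\delta(\theta)$ stays
in the domain of $f$, and $\delta(0)$ is $2\lmin$ rather than $\lmin$ because the
second Kronecker factor supplies its own decay.

\section*{Appendix}
We show that for each $0<\gamma<1/2$ the error itself can exceed the right-hand
side of \eqref{eq:BS}, even if $20$ is replaced by any other constant. The step
in \cite{BS} that fails in this range is the inequality
$\tau^{-\gamma}\le\tau_1^{1/2-\gamma}\tau^{-1/2}$ for $\tau\ge\tau_1$.

Fix $\nu\ge2$. For each $m$ take $\lmin=1/2$ and $\rho=m^2/\nu^2$, so that
$\hk=1+4\rho$. All limits below are for $m\to\infty$. We have
\[
B_2=(2m/\nu^2)^{\gamma-1/2}\sqrt\pi\,e^{-2\nu/\sqrt5}\to0,\qquad
B_3\to2(4/\nu^2)^\gamma e^{-\nu}.
\]
For $m\ge3$ the function $t^{m-\gamma-1}e^{-t}$ increases on $[0,m/2]$, so
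$B_1\le\rho^{\gamma-1}(m/2)^{-\gamma}(\sqrt e/2)^m\to0$. Therefore
\begin{equation}\tag{A.1}\label{eq:upper}
\lim\,(B_1+B_2+B_3)\le4\nu^{-2\gamma}e^{-\nu}.
\end{equation}

For the lower bound we use a classical formula of Chebyshev \cite{Ach}. For
$\sigma>0$, the error of best uniform approximation to $1/x$ on
$[\sigma,\sigma+4\rho]$ by polynomials of degree less than $m$ is
\[
E(\sigma)=\frac{2\rho}{\sigma(\sigma+4\rho)}
\left(\frac{\sqrt{1+4\rho/\sigma}-1}{\sqrt{1+4\rho/\sigma}+1}\right)^{m-1},
\qquad\text{so that}\qquad
E(\sigma)\to\frac{e^{-\nu\sqrt\sigma}}{2\sigma}.
\]
Let $\xi_0<\dots<\xi_m$ in $[1,\hk]$ be alternation points of the best
approximation for $\sigma=1$. Let $Lg=\sum_j\ell_jg(\xi_j)$ be the divided
difference at these points, scaled so that $\sum_j|\ell_j|=1$ and $L(1/x)>0$.
The functional $L$ annihilates polynomials of degree less than $m$, and the
$\ell_j$ alternate in sign. Hence $L(1/x)=E(1)$, and for $\omega>-1$,
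\[
h(\omega):=L\Bigl(\frac1{x+\omega}\Bigr)
=E(1)\prod_j\frac{\xi_j}{\xi_j+\omega},\qquad h(\omega)\le E(1+\omega).
\]
The product formula shows that $h$ is positive and decreasing, and that
$h(1/\nu)h(-1/\nu)\ge E(1)^2$. Since
$f(x)=\Gamma(\gamma)^{-1}\int_0^\infty\omega^{\gamma-1}(x+\omega)^{-1}\dd\omega$
and $\Gamma(1+\gamma)\le1$, keeping only $\omega\le1/\nu$ gives
\[
Lf\ge\nu^{-\gamma}h(1/\nu)\ge\nu^{-\gamma}\frac{E(1)^2}{E(1-1/\nu)},
\qquad\text{and so}\qquad
\liminf Lf\ge\frac{\nu^{-\gamma}e^{-\nu}}{4e}.
\]

Now let $M=\operatorname{diag}(1,\hk,\xi_0,\dots,\xi_m)-\frac12I$, which has the
prescribed extreme eigenvalues, and define the unit vectors
\[
b_1=\tfrac1{\sqrt2}\bigl(1,0,|\ell_0|^{1/2},\dots,|\ell_m|^{1/2}\bigr)^T,\qquad
w=\bigl(0,0,\ell_0|\ell_0|^{-1/2},\dots,\ell_m|\ell_m|^{-1/2}\bigr)^T .
\]
Then $w^Tg(M+\frac12I)b_1=Lg/\sqrt2$ for every function $g$. Thus $w$ is
orthogonal to $K_m(M,b_1)$, and $(e_1\otimes w)^Tx_m^\otimes=0$, where $e_1$ is
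the first coordinate vector. On the other hand,
$(e_1\otimes w)^Tf(\cA)b=Lf/2$. It follows that
\[
\liminf\|f(\cA)b-x_m^\otimes\|\ge\frac{\nu^{-\gamma}e^{-\nu}}{8e}.
\]
This is $\nu^\gamma/(32e)$ times the right-hand side of \eqref{eq:upper}, and
$\nu$ can be taken as large as we please. \qed

\end{document}
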